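\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Minimal cost when cash calls anticipate claims]
{Minimal Cost of a Risk without Ruin When Cash Calls Can Anticipate Claims}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An insurer with a Brownian surplus buys reinsurance and avoids ruin by cash
injections, each carrying a set-up cost $K$ and a proportional cost. Luo and
Taksar found the minimal expected discounted cost. We determine how far it can
be lowered when the injections, but not the reinsurance, may use an exact
forecast of the next $h$ units of time. Even for $h=\infty$, at most the
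fraction $1/e$ of the cost can be saved, and no smaller fraction works for all
parameters. As $K\to0$ with the other parameters fixed, the part of the cost
due to $K$ is asymptotic to constant multiples of $K^{1/2}$, $Kh^{-1/2}$ and
$K^{2/3}$ in the ranges $h\ll K$, $K\ll h\ll K^{2/3}$ and $h\gg K^{2/3}$.
For an arbitrary risk process whose dynamics are not affected by the
injections, the cost without a forecast is at most $1+1/\sqrt2$ times the cost
with a complete forecast. A perturbed Cram\'er--Lundberg model shows that this
constant is best possible.
\end{abstract}
\maketitle

\section{Introduction}
This paper concerns a mutual insurer that must never let its surplus become
negative. It can cede part of its risk to a reinsurer, and it can call for cash
from its members, paying $K+c\xi$ for a call of size $\xi$. Because of the
set-up cost $K$ it calls for more than it needs at the moment, without knowing
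how much it will need later. We ask how much of the minimal cost is due to this
ignorance, that is, how far a forecast of the claims could lower the cost.

Injections into a Brownian storage system were studied by Harrison and Taylor
\cite{HT}. Eisenberg and Schmidli \cite{ES} minimized discounted injections by
reinsurance when there is no set-up cost. Luo and Taksar \cite{LT} added the
set-up cost and a debt liability. They found that the minimal cost is
exponential in the initial surplus, and that a constant retention and a
constant call size are optimal. Later variants include investment (Zhou and
Yuen \cite{ZY}) and irreversible reinsurance (Federico et al.\ \cite{FFT}).
In all these works decisions depend only on the past.

Comparisons with a decision maker who knows the future are called prophet
inequalities and go back to Krengel and Sucheston \cite{KS}. In stochastic
control they are related to the information relaxations of Brown et al.\
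\cite{BSS}. A forecast of finite length is used by Bank et al.\ \cite{BDR} for
trading and by Bray \cite{Br} for admission control. The closest result known
to us is due to Bastankhah et al.\ \cite[Theorems 1 and 2]{BC}. They refill a
balance at a fixed plus linear cost, without discounting, and show that the
best worst-case ratio of a deterministic rule to the hindsight optimum is $2$.
That problem is akin to the inspection problem of Barlow et al.\ \cite{BHP},
and randomized inspection schedules were studied by Diamond \cite{D}. The ratio
$e/(e-1)$, which appears below, is familiar from other on-line problems; see
Karlin et al.\ \cite{KKR}.

Here we keep the model of \cite{LT}, with proportional or excess-of-loss
reinsurance, and let the cash calls look $h$ units of time ahead. The
reinsurance remains non-anticipating. We prove that every such policy costs at
least $1-1/e$ times the value found in \cite{LT}. For suitable parameters this
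factor is approached as the discount rate tends to zero. We then find the
leading term of the extra cost caused by a small $K$, in three ranges of $h$.
A horizon much shorter than $K$ leaves this term unchanged, while one much
longer than $K^{2/3}$ is as good as knowing the whole future and reduces its
order from $K^{1/2}$ to $K^{2/3}$. Finally we drop the Brownian assumption and
only require that injections be added to the risk process without changing its
dynamics. The sharp ratio of the costs without and with a forecast then rises
from $e/(e-1)\approx1.582$ to $1+1/\sqrt2\approx1.707$. The latter is also the
optimal randomized ratio in the refilling problem of \cite{BC}.

Section 2 sets up the model, and Section 3 collects properties of the
accumulated deficit. Section 4 treats the Brownian risk and Section 5 a general
risk process. Section 6 contains numerical examples and conclusions.

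\section{The Mathematical Model}
Let $(\Omega,\mathcal F,\{\mathcal F_t\},P)$ satisfy the usual conditions and
let $w$ be a standard $\{\mathcal F_t\}$-Brownian motion. A \emph{reinsurance
control} is a predictable process $u$ with values in a set $\mathcal U$. It
produces the net gain
$$R_t=\int_0^t[\mu(u_s)-\delta]\,ds+\int_0^t\sigma(u_s)\,dw_s,$$
where $\delta>0$ is the rate of debt liability. For proportional reinsurance,
$\mathcal U=[0,1]$, $\mu(u)=\mu u$ and $\sigma(u)=\sigma u$, with
$\mu,\sigma>0$. For excess-of-loss reinsurance, $\mathcal U=[0,N]$ and
$$\mu(u)=\int_0^u[1-F(y)]\,dy,\qquad \sigma^2(u)=\int_0^u2y[1-F(y)]\,dy.$$
Here $F$ is the distribution function of a positive claim with finite second
moment, $N\le\infty$ is the right end of its support, and we write
$\mu=\mu(N)$, $\sigma=\sigma(N)$. In both cases $\mathcal U$ is compact in
$[0,\infty]$, and $\mu(\cdot)\le\mu$ and $\sigma(\cdot)\le\sigma$ are
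continuous on it.

An \emph{injection plan} is a process $I_t=\sum_{\tau_i\le t}\xi_i$ with sizes
$\xi_i>0$ and call times $0\le\tau_1<\tau_2<\cdots$, of which finitely many lie
in any bounded interval. It has \emph{horizon} $h\in[0,\infty)$ if $I_t$ is
$\mathcal F_{t+h}$-measurable for each $t$. For $h=\infty$ we only ask that
$I_t$ be $\mathcal F$-measurable. Given an initial surplus $x\ge0$, the policy
$(u,I)$ is \emph{admissible} if almost surely $x+R_t+I_t\ge0$ for all $t$. Its
cost is
$$C^{u,I}(x)=E\sum_ie^{-r\tau_i}(K+c\xi_i),$$
where $r,K,c>0$ and $e^{-\infty}=0$. We denote by $V_h(x)$ the infimum of the
cost over admissible policies with horizon $h$. It is non-increasing in $h$.

To state the solution for $h=0$, put
$$\psi(b)=\delta+\min_{u\in\mathcal U}\big[\tfrac12b\,\sigma^2(u)-\mu(u)\big].$$
For $b>0$ the minimizer is unique and positive. It equals
$\min\{1,\mu/(\sigma^2b)\}$ or $\min\{N,1/b\}$, according to the type of
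reinsurance. Hence $\psi$ increases continuously and strictly from
$\psi(0)=\delta-\mu$ to $\psi(\infty)=\delta$. Let $\beta>0$ be the unique root
of $\psi(\beta)=r/\beta$, let $u^*$ be the corresponding minimizer, and put
$\sigma_*=\sigma(u^*)>0$. Then
\begin{equation}\label{q}
q(u):=\tfrac12\beta^2\sigma^2(u)-\beta[\mu(u)-\delta]-r\ge0,
\quad\text{with equality only at }u=u^*.
\end{equation}
With $\chi(\lambda)=e^\lambda-1-\lambda$, define $\xi^*>0$, $\alpha$ and $V$ by
\begin{equation}\label{LT}
\frac c\beta\chi(\beta\xi^*)=K,\qquad \alpha=\frac c\beta e^{\beta\xi^*},
\qquad V(x)=\alpha e^{-\beta x}.
\end{equation}
The result of \cite{LT} is that $V_0=V$, and that it is optimal to use
$u\equiv u^*$ and call for $\xi^*$ whenever the surplus reaches zero. (Our
$\beta$ stands for the three exponents $\beta,\gamma,\kappa$ of that paper.)
This will also follow from Theorem \ref{thh} below.

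\begin{remark}
The question is only meaningful if the reinsurance cannot use the forecast.
Otherwise, let $x>0$ and divide a period of length $x/(2\delta)$ into cells on
which $\mu t+\sigma w_t$ oscillates by less than $x/2$. Retain the whole risk on
the cells where this process has a positive increment, and none on the others.
The surplus stays non-negative. Since $w$ has infinite variation, fine cells
bring it back above $x$ by the end of the period, so no call is ever needed.
\end{remark}

\section{Properties of the Deficit Process}
Define the accumulated deficit and its passage times by
$$L_t=\sup_{s\le t}(-x-R_s)^+,\qquad T_y=\inf\{t\ge0:L_t>y\},\quad y\ge0.$$
Since $I$ is non-negative and non-decreasing, admissibility means $I\ge L$.
We also write $\theta_y=\inf\{t\ge0:I_t>y\}$. Thus the unit of capital at level
$y$ is needed at time $T_y$ and paid for at time $\theta_y$. The first lemma
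holds for any c\`adl\`ag path $R$.

\begin{lemma}\label{lpath}
If $I\ge L$, then $I_{T_y}>y$ whenever $T_y<\infty$. In particular
$\theta_y\le T_y$, and
\begin{equation}\label{path}
\sum_ie^{-r\tau_i}(K+c\xi_i)=K\sum_ie^{-r\tau_i}+c\int_0^\infty e^{-r\theta_y}dy
\ge Ke^{-rT_0}+c\int_0^\infty e^{-rT_y}dy .
\end{equation}
\end{lemma}
\begin{proof}
The plan $I$ is constant on some interval $[T_y,T_y+\eps)$, and $I_t\ge L_t>y$
for $t>T_y$. The equality in \eqref{path} holds because $\theta_y=\tau_i$ on an
interval of levels of length $\xi_i$. For the inequality, note that
$\tau_1=\theta_0$.
\end{proof}

We return to the Brownian model, where $L$ is continuous. The process
$Y=x+R+L$ is non-negative, and $L$ grows only when $Y=0$. For a stopping time
$\rho$ we write $E_\rho=E[\,\cdot\mid\mathcal F_\rho]$. Statements involving
$\rho$ are understood on $\{\rho<\infty\}$.

\begin{lemma}\label{llap}
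Let $y\ge L_\rho$ be $\mathcal F_\rho$-measurable. For every reinsurance control,
$$E_\rho e^{-r(T_y-\rho)}\ge e^{-\beta(Y_\rho+y-L_\rho)},$$
with equality if $u\equiv u^*$. In particular $Ee^{-rT_y}\ge e^{-\beta(x+y)}$
for constant $y\ge0$.
\end{lemma}
\begin{proof}
For $\rho\le t\le T_y$ the process $\exp\{-r(t-\rho)-\beta(x+R_t+y)\}$ is at
most $e^{-r(t-\rho)}$, with equality at $t=T_y$. By It\^o's formula its drift is
$q(u_t)$ times its value. By \eqref{q} it is a bounded submartingale, and a
martingale if $u\equiv u^*$. Apply optional stopping.
\end{proof}

Without a set-up cost the minimal cost would be $(c/\beta)e^{-\beta x}$. The
next lemma splits the excess over this amount into set-up costs, interest on
idle capital, and the loss from not using $u^*$. All three are non-negative.

\begin{lemma}\label{ldec}
For every admissible policy,
\begin{equation}\label{EL}
\beta E\int_0^\infty e^{-rt}dL_t=e^{-\beta x}+E\int_0^\infty e^{-rt-\beta Y_t}q(u_t)\,dt,
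\end{equation}
and
\begin{equation}\label{dec}
\begin{split}
C^{u,I}(x)-\frac c\beta e^{-\beta x}
=E\Big[K\sum_ie^{-r\tau_i}&+cr\int_0^\infty e^{-rt}(I_t-L_t)\,dt\\
&+\frac c\beta\int_0^\infty e^{-rt-\beta Y_t}q(u_t)\,dt\Big].
\end{split}
\end{equation}
\end{lemma}
\begin{proof}
It\^o's formula gives
\begin{equation}\label{ito}
d\,e^{-rt-\beta Y_t}=e^{-rt-\beta Y_t}\big[q(u_t)\,dt-\beta\sigma(u_t)\,dw_t\big]
-\beta e^{-rt}dL_t .
\end{equation}
The stochastic integrand is bounded. Taking expectations and letting
$t\to\infty$ yields \eqref{EL}. Integration by parts gives
$\sum_ie^{-r\tau_i}\xi_i=\int e^{-rt}dL_t+r\int e^{-rt}(I_t-L_t)\,dt$, and
\eqref{dec} follows.
\end{proof}

We also need local versions of these quantities. Call a stopping time $\rho$ a
\emph{record time} if $Y_\rho=0$. For such a time put
\begin{gather*}
L^\rho_s=L_{\rho+s}-L_\rho=\max_{v\le s}(R_\rho-R_{\rho+v}),\qquad
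S_s=\sigma_*\max_{v\le s}(w_\rho-w_{\rho+v}),\\
Z_s=e^{-rs-\beta Y_{\rho+s}},\qquad
\ell_t=E_\rho\int_0^te^{-rs}dL^\rho_s,\qquad
Q_t=E_\rho\int_0^tZ_s\,q(u_{\rho+s})\,ds .
\end{gather*}
By \eqref{ito} and by Doob's $L^2$ inequality, respectively,
\begin{equation}\label{loc}
E_\rho Z_t=1-\beta\ell_t+Q_t,\qquad
\ell_t\le E_\rho L^\rho_t\le m(t):=\delta t+2\sigma\sqrt t .
\end{equation}
The process $S$ is independent of $\mathcal F_\rho$, and $E_\rho S_t=\nu\sqrt t$,
where
$$\nu=\sigma_*\sqrt{2/\pi}.$$
An insurer might vary its retention in order to make the deficit cheaper to
finance. The following lemma shows that it cannot move $L^\rho$ far from $S$
without paying through $Q_t$.

\begin{lemma}\label{lcoup}
For every $\eps>0$ there are $t_\eps,C_\eps>0$, not depending on $u$, $\rho$,
$x$ or $K$, such that for $0<t\le t_\eps$,
$$d_t:=E_\rho\max_{s\le t}|L^\rho_s-S_s|\le\eps\sqrt t+C_\eps Q_t/\sqrt t .$$
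Consequently $E_\rho L^\rho_t\le(\nu+\eps)\sqrt t+C_\eps Q_t/\sqrt t$.
\end{lemma}
\begin{proof}
Let $v=E_\rho\int_0^t(\sigma(u_{\rho+s})-\sigma_*)^2ds$ and $\eta=\eps/3$.
By Doob's inequality,
$$d_t\le(\mu+\delta)t+2\sqrt v\le(\mu+\delta)t+\eta\sqrt t+v/(\eta\sqrt t).$$
By \eqref{q} and compactness there is a constant $C$ such that
$(\sigma(u)-\sigma_*)^2\le\eta^2+Cq(u)$ on $\mathcal U$. The left side is also
at most $\sigma^2$. Since $0<Z_s\le1$, we may average the two bounds:
$$(\sigma(u_{\rho+s})-\sigma_*)^2\le\eta^2+CZ_s\,q(u_{\rho+s})+\sigma^2(1-Z_s).$$
By \eqref{loc}, $E_\rho(1-Z_s)\le\beta m(t)$ for $s\le t$. Hence
$v\le\eta^2t+CQ_t+\sigma^2\beta\,t\,m(t)$, and
$$d_t\le\big[2\eta+(\mu+\delta)\sqrt t+\sigma^2\beta m(t)/\eta\big]\sqrt t
+CQ_t/(\eta\sqrt t).$$
The bracket is less than $\eps$ for small $t$.
\end{proof}

\section{Minimal Cost in the Case of a Brownian Risk}
The results of this section hold for both types of reinsurance and for low and
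high debt rates alike. We first give bounds valid for all parameters and then
turn to small $K$. The verification theorem behind the finite-horizon bounds is
proved last.

\subsection{The case of an arbitrary set-up cost}
Taking expectations in \eqref{path} and using Lemma \ref{llap}, we see that every
admissible policy costs at least $(K+c/\beta)e^{-\beta x}$. By \eqref{LT},
\begin{equation}\label{ratio}
\frac{K+c/\beta}{\alpha}=1-\beta\xi^*e^{-\beta\xi^*}\ge1-\frac1e,
\end{equation}
with equality when $\beta\xi^*=1$, that is, when $K=(e-2)c/\beta$. This gives
the first part of the following theorem.

\begin{theorem}\label{the}
For all $x\ge0$ and $0\le h\le\infty$,
$$V_h(x)\ge\Big(K+\frac c\beta\Big)e^{-\beta x}\ge\Big(1-\frac1e\Big)V(x).$$
The constant is best possible. If $\delta<\mu$, $\beta_0$ is the zero of $\psi$,
and $K=(e-2)c/\beta_0$, then $V_\infty(x)/V(x)\to1-1/e$ as $r\downarrow0$.
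\end{theorem}
\begin{proof}
Only the limit remains. From $\psi(\beta)=r/\beta$ we get $\beta>\beta_0$ and
$\psi(\beta)\le r/\beta_0$. So $\beta\to\beta_0$, and
$V(x)\to(ec/\beta_0)e^{-\beta_0x}$ by \eqref{LT}. Use the constant retention
$u_0$ that attains the minimum in $\psi(\beta_0)$. Then $R$ is a Brownian motion
with drift and $2[\mu(u_0)-\delta]/\sigma^2(u_0)=\beta_0$, so that
$P(L_\infty>y)=e^{-\beta_0(x+y)}$. A single call of size $L_\infty$ at time
$T_0$ is admissible, whence
\begin{equation}\label{single}
V_\infty(x)\le(K+c/\beta_0)e^{-\beta_0x}.
\end{equation}
For the given $K$ the right side equals $(e-1)(c/\beta_0)e^{-\beta_0x}$.
\end{proof}

A forecast of finite length is worth no more than $m(h)$ units of initial capital.

\begin{theorem}\label{thh}
For all $x\ge0$ and $0\le h<\infty$,
$$V\big(x+\delta h+2\sigma\sqrt h\,\big)\le V_h(x)\le V(x).$$
\end{theorem}
\begin{proof}
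With $u\equiv u^*$ and calls of size $\xi^*$ at the times $T_{k\xi^*}$,
$k\ge0$, Lemma \ref{llap} gives the cost
$(K+c\xi^*)e^{-\beta x}/(1-e^{-\beta\xi^*})=V(x)$. For the lower bound write
$m=m(h)$. If $m>\xi^*$, then $V(x+m)<(c/\beta)e^{-\beta x}$ and Theorem
\ref{the} applies. Otherwise put $\lambda=\beta(\xi^*-m)$. By \eqref{loc} and
the convexity of $\chi$,
$$c(e^\lambda-1)\ell_h+\frac c\beta\chi(\lambda)
\le\frac c\beta\big[\chi(\lambda)+\chi'(\lambda)\beta m\big]
\le\frac c\beta\chi(\beta\xi^*)=K.$$
The verification Theorem \ref{Ver} now gives
$V_h(x)\ge(c/\beta)e^{\lambda-\beta x}=V(x+m)$.
\end{proof}

\subsection{The case of a small set-up cost}
We measure the cost caused by $K$ by
$$\Phi_h(x)=e^{\beta x}V_h(x)-c/\beta .$$
Fix $t>0$ and define record times by $\rho_0=T_0$ and $\rho_{k+1}=T_y$ with
$y=L_{\rho_k+t}$. Then $\rho_{k+1}\ge\rho_k+t$, and $L$ grows only inside the
\emph{windows} $[\rho_k,\rho_k+t]$. Financing a known deficit $f$ over one window
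is a lot-sizing problem in the sense of Wagner and Whitin \cite{WW}. For
continuous non-decreasing $f$, its value is
$$G_t(f)=\inf_{0=s_0<\dots<s_n=t}\ \sum_{j=1}^n
\Big[K+cr\int_{s_{j-1}}^{s_j}\big(f(s_j)-f(s)\big)ds\Big],$$
where $n\ge1$ is free. Clearly
\begin{equation}\label{lip}
|G_t(f)-G_t(g)|\le2crt\max_{s\le t}|f(s)-g(s)| .
\end{equation}

\begin{lemma}\label{lup}
Let $L^\circ$ be the deficit process for $x=0$ and $u\equiv u^*$. For finite
$t$ with $0<t\le h$,
$$\Phi_h(x)\le\frac{e^{rt}\,EG_t(L^\circ)}{\beta\,EL^\circ_t}.$$
\end{lemma}
\begin{proof}
Take $u\equiv u^*$ and $\eta>0$. In the $k$th window choose a partition that
attains $G_t(L^{\rho_k})$ within $\eta$. The choice can be made measurably,
since by continuity it suffices to consider rational multiples of $t$. Put
$I=L_{\rho_k+s_j}$ on $[\rho_k+s_{j-1},\rho_k+s_j)$, and $I=L$ elsewhere. This
is an admissible plan with horizon $t$. Given $\mathcal F_{\rho_k}$, the process
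$L^{\rho_k}$ has the law of $L^\circ$. With $\Sigma=E\sum_ke^{-r\rho_k}$,
formulas \eqref{dec} and \eqref{EL} give
$$e^{-\beta x}\Phi_h(x)\le\big(EG_t(L^\circ)+\eta\big)\Sigma,\qquad
e^{-\beta x}/\beta\ge e^{-rt}\,EL^\circ_t\;\Sigma .$$
Eliminate $\Sigma$ and let $\eta\to0$.
\end{proof}

The two kinds of cost in $G_t$ balance on the time scale
$t_K=(K/(cr\sigma_*))^{2/3}$. Indeed, let $B$ be the running maximum of a
standard Brownian motion, and put
$$\Gamma(M)=E\inf_{0=s_0<\dots<s_n=M}\ \sum_{j=1}^n
\Big[1+\int_{s_{j-1}}^{s_j}(B_{s_j}-B_s)\,ds\Big].$$
Then Brownian scaling gives
\begin{equation}\label{scale}
E_\rho G_t(S)=K\,\Gamma(M)\quad\text{for }t=Mt_K .
\end{equation}
The infimum is at least $\min\{2,\,1+\int_0^M(B_M-B_s)ds\}$, and at most its
value for $n=1$. Therefore
\begin{equation}\label{Gam}
1<\Gamma(M)\le1+\tfrac13M\sqrt{2M/\pi}.
\end{equation}
We can now describe all three ranges of the horizon.

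\begin{theorem}\label{thK}
The limit $\Lambda=\lim_{M\to\infty}\Gamma(M)/\sqrt{2M/\pi}$ exists, and
$0<\Lambda\le(9\pi/8)^{1/3}$. Let $K\downarrow0$ and $h=h(K)\in[0,\infty]$, with
all other parameters fixed. Then, uniformly in $x\ge0$:
\begin{itemize}
\item[(a)] if $h/K\to0$, then $\Phi_h(x)\sim\sqrt{2cK/\beta}$;
\item[(b)] if $h/K\to\infty$ and $h/K^{2/3}\to0$, then
$\displaystyle\Phi_h(x)\sim\frac K{\beta\sigma_*}\sqrt{\frac\pi{2h}}$;
\item[(c)] if $h/K^{2/3}\to\infty$, and in particular if $h=\infty$, then
$\displaystyle\Phi_h(x)\sim\frac\Lambda\beta\Big(\frac{crK^2}{\sigma_*^2}\Big)^{1/3}$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Theorem \ref{thh} gives
$\alpha e^{-\beta m(h)}-c/\beta\le\Phi_h(x)\le\alpha-c/\beta$. By \eqref{LT},
$\alpha-c/\beta\sim\sqrt{2cK/\beta}$, while $m(h)=o(\sqrt K)$.

(b) For $u\equiv u^*$ we have $Q_t=0$, so Lemma \ref{lcoup} gives
\begin{equation}\label{const}
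d_t=o(\sqrt t)\quad\text{and}\quad EL^\circ_t\sim\nu\sqrt t\qquad(t\to0).
\end{equation}
Apply Lemma \ref{lup} with $t=h$ and $G_h(L^\circ)\le K+crhL^\circ_h$. Since
$h=o(K/\sqrt h)$,
$$\Phi_h(x)\le\frac{e^{rh}}\beta\Big(\frac K{EL^\circ_h}+crh\Big)
\sim\frac K{\beta\nu\sqrt h}.$$
For the lower bound fix $\eps\in(0,1)$ and define $\lambda>0$ by
$$c(e^\lambda-1)=\frac{(1-\eps)K}{(\nu+\eps)\sqrt h}.$$
For small $K$ we have $h\le t_\eps$. By Lemma \ref{lcoup}, for every control and
every record time,
$$c(e^\lambda-1)\ell_h\le(1-\eps)K+\frac{C_\eps K}{\nu h}\,Q_h .$$
Moreover $\chi(\lambda)\le\frac12(e^\lambda-1)^2=O(K^2/h)=o(K)$. As $K/h\to0$,
condition \eqref{cond} of the verification theorem holds for small $K$. Hence
$$\Phi_h(x)\ge\frac c\beta(e^\lambda-1)=\frac{(1-\eps)K}{\beta(\nu+\eps)\sqrt h},$$
and $\eps$ is arbitrary.

(c) Fix $M>0$ and let $t=Mt_K$, so that $crt^{3/2}=KM^{3/2}/\sigma_*$. For small
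$K$ we have $t\le h$. By \eqref{lip}, \eqref{scale} and \eqref{const},
$EG_t(L^\circ)=K\Gamma(M)+o(K)$. Lemma \ref{lup} then gives
\begin{equation}\label{cup}
\Phi_h(x)\le\big(\Gamma(M)+o(1)\big)\frac K{\beta\nu\sqrt t}.
\end{equation}

Now take any admissible policy, with any horizon, and form its windows. Let
$\rho_k+s_1<\dots<\rho_k+s_{n-1}$ be the calls in the interior of the $k$th
window, and put $s_0=0$, $s_n=t$. On $[\rho_k+s_{j-1},\rho_k+s_j)$ the plan $I$
is constant, so it is at least $L_{\rho_k+s_j}$ by the continuity of $L$. Thus
$$K(n-1)+cr\int_{\rho_k}^{\rho_k+t}(I_s-L_s)\,ds\ge G_t(L^{\rho_k})-K.$$
The right side does not depend on $I$. Summing over the windows in \eqref{dec},
conditioning on $\mathcal F_{\rho_k}$, and using \eqref{lip} and \eqref{scale},
we obtain
\begin{equation}\label{win}
C^{u,I}(x)-\frac c\beta e^{-\beta x}\ge E\sum_ke^{-r\rho_k}J_k,
\end{equation}
where, with $d_t$ and $Q_t$ taken at $\rho=\rho_k$,
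$$J_k=e^{-rt}K(\Gamma(M)-1)-2crt\,d_t+\frac c\beta Q_t .$$
Let $0<b<\Gamma(M)-1$ and $\phi=bK/(\nu\sqrt t)$. For $t\le t_\eps$, Lemma
\ref{lcoup} yields
\begin{align*}
J_k-\phi\,E_{\rho_k}L^{\rho_k}_t\ge{}&
K\Big[e^{-rt}(\Gamma(M)-1)-b-\frac{b\eps}\nu-\frac{2\eps M^{3/2}}{\sigma_*}\Big]\\
&+Q_t\Big[\frac c\beta-2crC_\eps\sqrt t-\frac{bC_\eps K}{\nu t}\Big].
\end{align*}
Since $t\to0$ and $K/t\to0$, both brackets are positive if we choose first
$\eps$ and then $K$ small. The right side of \eqref{win} is then at least
$$\phi\,E\sum_ke^{-r\rho_k}L_t^{\rho_k}\ge\phi\,E\int_0^\infty e^{-rs}dL_s
\ge\frac\phi\beta e^{-\beta x},$$
by \eqref{EL}. So $\Phi_h(x)\ge bK/(\beta\nu\sqrt t)$ for small $K$.

Put $\Phi^*=\beta^{-1}(crK^2/\sigma_*^2)^{1/3}$, so that
$K/(\beta\nu\sqrt t)=\Phi^*/\sqrt{2M/\pi}$. Together with \eqref{cup}, we have
shown that for every $M>0$,
\begin{equation}\label{sand}
\frac{\Gamma(M)-1}{\sqrt{2M/\pi}}\le\liminf_{K\to0}\inf_x\frac{\Phi_h(x)}{\Phi^*}
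\le\limsup_{K\to0}\sup_x\frac{\Phi_h(x)}{\Phi^*}\le\frac{\Gamma(M)}{\sqrt{2M/\pi}}.
\end{equation}
The inner terms do not depend on $M$, and the difference of the outer terms
tends to zero as $M\to\infty$. Hence $\Lambda$ exists and equals both inner
terms. By \eqref{Gam} and \eqref{sand}, $0<\Lambda\le\sqrt{\pi/(2M)}+M/3$ for
all $M$, and the minimum of the last expression is $(9\pi/8)^{1/3}$.
\end{proof}

The next remark covers the horizons between the three ranges.

\begin{remark}
By (b) there is $\eta>0$ such that $\Phi_h$ is within a factor $2$ of
$K/(\beta\nu\sqrt h)$ whenever $K\le\eta$ and $K/\eta\le h\le\eta K^{2/3}$.
For smaller $h$ it lies between $\Phi_{K/\eta}$ and $\Phi_0$, and for larger $h$
between $\Phi_\infty$ and $\Phi_{\eta K^{2/3}}$. Hence, for small $K$, the ratio
of $\Phi_h(x)$ to
$$K^{2/3}+K/\sqrt{K+h}$$
stays between two positive constants, uniformly in $x\ge0$ and $h\in[0,\infty]$.
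\end{remark}

\subsection{Verification Theorem}
When $h>0$ the call times need not be stopping times, so the usual argument
based on quasi-variational inequalities does not apply. We replace the call
times by later stopping times constructed from the plan.

\begin{theorem}\label{Ver}
Let $0\le h<\infty$ and $\lambda\ge0$. Suppose that for every reinsurance
control and every record time,
\begin{equation}\label{cond}
c(e^\lambda-1)\ell_h+\frac c\beta\chi(\lambda)\le K+\frac c\beta Q_h .
\end{equation}
Then $V_h(x)\ge Ae^{-\beta x}$, where $A=(c/\beta)e^\lambda$.
\end{theorem}
\begin{proof}
Let $(u,I)$ be admissible with horizon $h$. Put $y_0=0$ and, recursively,
$$\rho_k=T_{y_k},\qquad y_{k+1}=\max\{I_{\rho_k},L_{\rho_k+h}\},\qquad
z_k=y_{k+1}-L_{\rho_k+h}\ge0 .$$
Once some $\rho_k$ is infinite, so are the later ones. The process
$I_{t-h}\mathbf 1_{\{t\ge h\}}$ is adapted and right-continuous. So if $\rho_k$
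is a stopping time, then $y_{k+1}$ is $\mathcal F_{\rho_k+h}$-measurable. Now
$\rho_{k+1}$ is the first passage of $x+R$ below $-y_{k+1}$ from time $\rho_k+h$
on. By induction, all $\rho_k$ are record times, and $L_{\rho_k}=y_k$.

Lemma \ref{lpath} gives $I_{\rho_0}>0$ and
$I_{\rho_{k+1}}>y_{k+1}\ge I_{\rho_k}$. Hence $\tau_{k+1}\le\rho_k$, and
$\rho_k\to\infty$. In the equality in \eqref{path} use $\theta_y\le T_y$ for
$y_k\le y<L_{\rho_k+h}$. For $L_{\rho_k+h}\le y<y_{k+1}$ we have $y<I_{\rho_k}$,
and we use $\theta_y\le\rho_k$. This gives
$$C^{u,I}(x)\ge E\sum_ke^{-r\rho_k}W_k,\qquad
W_k=K+cz_k+c\int_0^he^{-rs}dL^{\rho_k}_s .$$

Take $Z$, $\ell$ and $Q$ at $\rho=\rho_k$. By Lemma \ref{llap},
$$E_{\rho_k+h}\,e^{-r(\rho_{k+1}-\rho_k)}\ge Z_he^{-\beta z_k}.$$
Since $Z_h\le1$, for every $z\ge0$ we have
$$cz+AZ_he^{-\beta z}\ge AZ_h+cz-A(1-e^{-\beta z})\ge AZ_h-\frac c\beta\chi(\lambda),$$
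the middle expression being smallest at $z=\lambda/\beta$. Thus, by \eqref{loc}
and \eqref{cond},
\begin{align*}
E_{\rho_k}\big[W_k+Ae^{-r(\rho_{k+1}-\rho_k)}\big]
&\ge K+c\ell_h+A(1-\beta\ell_h+Q_h)-\frac c\beta\chi(\lambda)\\
&=A+K+AQ_h-c(e^\lambda-1)\ell_h-\frac c\beta\chi(\lambda)\ \ge\ A .
\end{align*}
So $E\,e^{-r\rho_k}W_k\ge A\,E(e^{-r\rho_k}-e^{-r\rho_{k+1}})$. Summing over $k$
gives $C^{u,I}(x)\ge A\,Ee^{-rT_0}\ge Ae^{-\beta x}$.
\end{proof}

\section{Minimal Cost in the Case of a General Risk Process}
In this section the net gain $R=R^u$ is chosen from an arbitrary family of
adapted c\`adl\`ag processes with $R_0=0$. The index $u$ may stand for any
non-anticipating reinsurance or investment strategy, and claims may be dependent
or heavy-tailed. The only structural assumption is that the surplus is $x+R+I$,
with $R$ unaffected by $I$. We define $V_h$, $L$ and $T_y$ as before, and put
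$$a(u)=K\,Ee^{-rT_0},\qquad b(u)=c\,E\int_0^\infty e^{-rT_y}dy .$$
By Lemma \ref{lpath}, every admissible policy that uses $u$ costs at least
$a(u)+b(u)$.

To approach this bound without a forecast, we round the deficit up to a randomly
shifted grid, a standard device in on-line algorithms. For $0<v\le\xi$ let
$$I^v_t=v\,\mathbf 1_{\{t\ge T_0\}}+\xi\sum_{k\ge0}\mathbf 1_{\{t\ge T_{v+k\xi}\}}.$$
This plan has horizon $0$. If $t<T_0$, then $L_t=0$. Otherwise, if $k$ is the
first index with $t<T_{v+k\xi}$, then $I^v_t=v+k\xi\ge L_t$. So the plan is
admissible. Simultaneous calls are merged, so its discounted cost along a path
is at most $(K+cv)e^{-rT_0}+(K+c\xi)\sum_ke^{-rT_{v+k\xi}}$. The average of this
bound over $v\in(0,\xi]$ is
\begin{equation}\label{avg}
\Big(1+\frac{c\xi}{2K}\Big)Ke^{-rT_0}
+\Big(1+\frac K{c\xi}\Big)c\int_0^\infty e^{-rT_y}dy .
\end{equation}
This leads to the following theorem.

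\begin{theorem}\label{thgen}
For every such family of risk processes and all $x\ge0$, $r,K,c>0$,
$$V_0(x)\le\inf_u\Big[a(u)+b(u)+\sqrt{2a(u)b(u)}\Big]
\le\Big(1+\frac1{\sqrt2}\Big)V_\infty(x).$$
\end{theorem}
\begin{proof}
Fix $u$ and take expectations in \eqref{avg}. By Fubini's theorem,
$V_0(x)\le a+b+ac\xi/(2K)+bK/(c\xi)$ for every $\xi>0$. The infimum over $\xi$
is $a+b+\sqrt{2ab}$. Finally $\sqrt{2ab}\le(a+b)/\sqrt2$ and
$\inf_u[a(u)+b(u)]\le V_\infty(x)$.
\end{proof}

Both inequalities are sharp, already for the perturbed Cram\'er--Lundberg model
of Dufresne and Gerber \cite{DG} with claims of equal size and no reinsurance.

\begin{theorem}\label{thex}
Let $K>0$, $c=1$, $x=0$, $p=1+K$, $r=\eps$, and
$$R_t=pt-\mathcal N_t+\eps w_t,$$
where $\mathcal N$ is an $\{\mathcal F_t\}$-Poisson process of rate one,
independent of $w$. Then $a=K$ and, as $\eps\downarrow0$,
$$b\to\frac1{2K},\qquad V_\infty(0)\to K+\frac1{2K},\qquad
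V_0(0)\to K+\frac1{2K}+1 .$$
Thus the bound $a+b+\sqrt{2ab}$ is attained in the limit for every $K$. For
$K=1/\sqrt2$ the ratio $V_0(0)/V_\infty(0)$ tends to $1+1/\sqrt2$.
\end{theorem}
\begin{proof}
The Brownian term gives $T_0=0$, so $a=K$. Let $\zeta$ be an independent
standard exponential variable, and put $D_\eps=L_{\zeta/\eps}$ and
$D=\sup_t(\mathcal N_t-pt)$. For $z\ge0$ write
$$U_\eps(z)=P(D_\eps\le z)=1-Ee^{-rT_z},\qquad
H_\eps(z)=\int_0^zU_\eps(y)\,dy=E(z-D_\eps)^+,$$
and let $U(z)=P(D\le z)$, $H(z)=E(z-D)^+$. Note that $b=ED_\eps$.

For $\eps\le1$ we have $-R_t\le\mathcal N_t-pt+|w_t|$. The right side tends to
$-\infty$, and its supremum is integrable, as one sees by sharing the drift $K$
equally between $\mathcal N_t-t$ and $|w_t|$. Hence $D_\eps$ and $L_\infty$
converge to $D$ almost surely and in $L^1$. By the Pollaczek--Khinchine formula
\cite[Chapter IV]{AA}, $D$ is distributed as a sum of independent uniform
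variables on $[0,1]$, whose number is independent of them and equals $n\ge0$
with probability $(1-1/p)p^{-n}$. Therefore $ED=1/(2K)$, and
\begin{equation}\label{PK}
pU(z)=K+\int_{(z-1)^+}^zU(y)\,dy\le K+H(z),\qquad z\ge0 .
\end{equation}
A single call at time $0$ shows that $K+b\le V_\infty(0)\le K+EL_\infty$. This
proves the first two limits.

Next we transfer \eqref{PK} to $D_\eps$. Let $\eta^2=E|D_\eps-D|$. Then
$U_\eps(z)\le U(z+\eta)+\eta$ by Markov's inequality, and
$H(z+\eta)\le H_\eps(z)+\eta+\eta^2$. So
$pU_\eps(z)\le K+H_\eps(z)+(p+1+\eta)\eta$, and consequently
\begin{equation}\label{PKe}
K+H_\eps(z)\ge p_\eps U_\eps(z)\quad(z\ge0),\qquad
p_\eps:=\frac{pK}{K+(p+1+\eta)\eta}\to p .
\end{equation}

Let $I$ be admissible with horizon $0$. Define stopping times $\rho_0=0$ and
$\rho_{k+1}=T_y$ with $y=I_{\rho_k}$, and put $z_k=I_{\rho_k}-L_{\rho_k}$. By
Lemma \ref{lpath}, $\tau_{k+1}\le\rho_k$, so $\rho_k\to\infty$. The intervals
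$[L_{\rho_k},I_{\rho_k})$ are disjoint, and $\theta_y\le\rho_k$ on the $k$th of
them. At all other levels $\theta_y\le T_y$. Hence
$$C^I(0)-b\ge E\sum_k\Big[Ke^{-r\rho_k}
+\int_{L_{\rho_k}}^{I_{\rho_k}}\big(e^{-r\rho_k}-e^{-rT_y}\big)dy\Big].$$
At a passage time we have $L_{\rho_k}=-R_{\rho_k}$. By the strong Markov
property, given $\mathcal F_{\rho_k}$ the time $T_{L_{\rho_k}+z}-\rho_k$ has the
law of $T_z$. So by \eqref{PKe} the conditional expectation of the $k$th term is
$$e^{-r\rho_k}\big[K+H_\eps(z_k)\big]\ge p_\eps e^{-r\rho_k}U_\eps(z_k)
=p_\eps E_{\rho_k}\big(e^{-r\rho_k}-e^{-r\rho_{k+1}}\big).$$
Summing over $k$ gives $V_0(0)\ge b+p_\eps$, which tends to $1/(2K)+K+1$.
Theorem \ref{thgen} supplies the matching upper bound.
\end{proof}

The same computations settle the randomized version of the problem in
\cite[Section 4]{BC}.

\begin{remark}
There a finite sequence of demands must be met as they arrive, a refill of size
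$\xi$ costs $K+\xi$, and nothing is discounted. Replace each factor $e^{-rT}$
above by $\mathbf 1_{\{T<\infty\}}$. By \eqref{avg}, the plan $I^v$ with
$\xi=\sqrt2K$ and uniform $v$ has expected cost at most $1+1/\sqrt2$ times the
hindsight optimum, on every sequence fixed in advance. Conversely, scale money
so that $K=1/\sqrt2$, and present a demand $\eta>0$ followed by the uniform
summands of $D$. After each demand the remaining total has the law of $D$. The
last step of the proof, with \eqref{PK} in place of \eqref{PKe}, shows that any
rule has expected cost at least $\eta+ED+p=\eta+\sqrt2+1$. The hindsight optimum
has mean $\eta+\sqrt2$. Letting $\eta\to0$, we see that no randomized rule has a
ratio below $1+1/\sqrt2$.
\end{remark}

\section{Examples and Conclusions}
We evaluate the bounds for the two examples on proportional reinsurance in
\cite{LT}. Both turn out to be close to the extreme case of Theorem \ref{the},
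where the saving is $1/e\approx36.8\%$.

\begin{example}\label{e1}
Let $\mu=4$, $\sigma=0.8$, $\delta=1.5$, $r=0.1$, $c=1.1$ and $K=0.2$. Then
$\beta=8.4$, $\beta_0=25/3$ and $V(0)\approx0.509$. Theorem \ref{the} and
\eqref{single} give $0.330\le V_\infty(0)\le0.332$. A complete forecast saves
about $35\%$ of the cost.
\end{example}

\begin{example}
Raise the debt rate to $\delta=2.5$. Then $u^*=1$, $\beta\approx4.753$,
$\beta_0=4.6875$ and $V(0)\approx0.681$. (The arXiv version of \cite{LT} reports
slightly different values, because its formula for $\gamma$ has $2r\delta$ in
place of $2r\sigma^2$.) Now $0.431\le V_\infty(0)\le0.435$, and the saving
exceeds $36\%$.
\end{example}

\begin{example}
Let $K\to0$ in Example \ref{e1}, where $\sigma_*\approx0.595$. With rounded
coefficients, the leading term of $\Phi_h$ in the three ranges of Theorem
\ref{thK} is $0.512\sqrt K$, $0.251K/\sqrt h$ and $0.081\Lambda K^{2/3}$, where
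$\Lambda<1.53$.
\end{example}

We have measured how far the minimal cost of avoiding ruin can be lowered by
letting the cash calls anticipate the claims. In the Brownian model the
supremum of the relative saving is $1/e$. Over all risk processes to which
injections are simply added it is $\sqrt2-1$, which corresponds to the ratio
$1+1/\sqrt2$. For a Brownian risk with a small set-up cost, a forecast starts to
matter at horizons of order $K$ and stops gaining beyond order $K^{2/3}$. At
these two critical orders we have determined the extra cost only up to constant
factors. We also have no closed form for $\Lambda$, although \eqref{sand}
determines it from $\Gamma(M)$ within $\sqrt{\pi/(2M)}$.

\begin{thebibliography}{99}
\bibitem{AA} S. Asmussen and H. Albrecher, \emph{Ruin Probabilities}, 2nd ed.,
World Scientific, 2010.
\bibitem{BDR} P. Bank, Y. Dolinsky and M. R\'asonyi, What if we knew what the
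future brings? Optimal investment for a frontrunner with price impact,
arXiv:2108.04291.
\bibitem{BHP} R. E. Barlow, L. C. Hunter and F. Proschan, Optimum checking
procedures, \emph{J. Soc. Indust. Appl. Math.} 11 (1963), 1078--1095.
\bibitem{BC} M. Bastankhah, K. Chatterjee, M. A. Maddah-Ali, S. Schmid,
J. Svoboda and M. Yeo, Online admission control and rebalancing in payment
channel networks, arXiv:2209.11936.
\bibitem{Br} R. L. Bray, The lookahead required to bound costs in the overloaded
loss network is $\Theta(\log(N)/N)$, arXiv:2601.14538.
\bibitem{BSS} D. B. Brown, J. E. Smith and P. Sun, Information relaxations and
duality in stochastic dynamic programs, \emph{Oper. Res.} 58 (2010), 785--801.
\bibitem{D} H. Diamond, Minimax policies for unobservable inspections,
\emph{Math. Oper. Res.} 7 (1982), 139--153.
\bibitem{DG} F. Dufresne and H. U. Gerber, Risk theory for the compound Poisson
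process that is perturbed by diffusion, \emph{Insurance Math. Econom.} 10
(1991), 51--59.
\bibitem{ES} J. Eisenberg and H. Schmidli, Optimal control of capital injections
by reinsurance in a diffusion approximation, \emph{Bl\"atter DGVFM} 30 (2009),
1--13.
\bibitem{FFT} S. Federico, G. Ferrari and M.-L. Torrente, Irreversible
reinsurance: minimization of capital injections in presence of a fixed cost,
\emph{Math. Financ. Econ.} 18 (2024), 707--733.
\bibitem{HT} J. M. Harrison and A. J. Taylor, Optimal control of a Brownian
storage system, \emph{Stochastic Process. Appl.} 6 (1978), 179--194.
\bibitem{KKR} A. R. Karlin, C. Kenyon and D. Randall, Dynamic TCP acknowledgment
and other stories about $e/(e-1)$, \emph{Algorithmica} 36 (2003), 209--224.
\bibitem{KS} U. Krengel and L. Sucheston, Semiamarts and finite values,
\emph{Bull. Amer. Math. Soc.} 83 (1977), 745--747.
\bibitem{LT} S. Luo and M. Taksar, Minimal cost of a Brownian risk without ruin,
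\emph{Insurance Math. Econom.} 51 (2012), 685--693. References are to the arXiv
version of December 2011.
\bibitem{WW} H. M. Wagner and T. M. Whitin, Dynamic version of the economic lot
size model, \emph{Management Sci.} 5 (1958), 89--96.
\bibitem{ZY} M. Zhou and K. C. Yuen, Portfolio selection by minimizing the
present value of capital injection costs, \emph{ASTIN Bull.} 45 (2015),
207--238.
\end{thebibliography}

\end{document}
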